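# Averager-copier-voter models in large networks: exact conditions for consensus and the screening of voters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The averager-copier-voter model of Xue and Roy is studied on finite and infinite networks that are strongly connected, with finite neighbor sets and self-weights bounded below. A necessary and sufficient condition for mean-square consensus is derived, for any placement of the three agent types. A sharp threshold is then found on the planar lattice with symmetric translation-invariant weights. Suppose that about $\gamma(\log\log\rho)^2$ averagers lie within distance $\rho$ of the origin. If $\gamma<1/2$, every placement reaches consensus. If $\gamma>1/2$, some placement with a single voter does not. For finite networks with at least one voter, the consensus time is bounded from both sides through an effective number of voters. Its worst-case order is determined on tori of dimension at least three, when averagers outnumber voters by a large enough constant factor.

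## I. Introduction

Averaging and voting are two standard mechanisms by which networked agents come to agree, and each is well understood in isolation. Repeated averaging [1] brings any two agents of an infinite lattice into agreement, whereas the voter model does so only in dimensions one and two [2], [3]. On finite graphs, the duration of voting has been tied to the meeting time of two random walks [4]–[6].

Networks with cyber, physical and human parts mix these mechanisms. Xue and Roy [7] described the mixture by a model with averagers, copiers and voters. They showed that every finite ergodic network reaches consensus. They also showed that an undirected network of $n$ agents, with $m_v$ voters and no copiers, needs time at least $n^2/m_v-1$. Neither statement depends on where the agents of each type are located.

In this paper, the location of the agents is shown to be decisive in large networks. The main tool is a kernel $R$ that tracks how the variance injected at one agent is re-emitted by copiers elsewhere. On a lattice, $R$ defines an electrical network with long-range conductances, in which voters are held at potential one and averagers are grounded. A few averagers can therefore screen the voters from the rest of the population. Under the standing assumptions of Section II, the following results are obtained.

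- Consensus is characterized exactly, for every network and placement (Theorem 1). The condition is worked out for lattices (Theorem 2).
- In the plane, each pure model reaches consensus but a hybrid need not. The number of averagers required within distance $\rho$ is $\frac12(\log\log\rho)^2$ to leading order, whatever the lattice weights (Theorem 3).
- The bound $n^2/m_v-1$ is carried over to directed networks with all three types, for the worst-case mean consensus time, and a companion upper bound is given (Theorem 4).
- The slowest placements on tori are analyzed (Theorem 5). With one voter among copiers, order $n^{1/4}$ averagers in three dimensions, or polylogarithmically many in two, can raise the consensus time from nearly linear to quadratic in $n$.

Earlier work on the model treats mobile and non-rational agents in finite networks [8], [9]. Two-walker representations of second moments are classical for voter models and random averaging [3], [10], [11], and have been used for inhomogeneous seed-bank models [12]. For one voter and no copiers, our criterion reduces to the square-summability test for renewal sequences in [13], [14]. McAvoy [15] reduces the meeting-time equations to one unknown per vertex, as is also done in Section IV. The energy estimates there adapt devices of Moser [16] and Agmon [17].

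## II. Hybrid Model on Countable Networks: Formulation

A finite or countably infinite set of at least two agents is considered. Agent $i$ holds an opinion $x_i[k]\in[0,1]$ at times $k=0,1,\ldots$. Interactions are specified by a row-stochastic *network matrix* $G=[g_{ij}]$. **Throughout, each row of $G$ has finitely many nonzero entries, the graph of $G$ is strongly connected, and $\inf_i g_{ii}>0$.**

The agents are partitioned into three sets, and all random choices are independent.

1) An *averager* $i\in\mathcal A$ sets $x_i[k+1]=\sum_j g_{ij}x_j[k]$.

2) A *copier* $i\in\mathcal C$ picks $j$ with probability $g_{ij}$ and sets $x_i[k+1]=x_j[k]$.

3) A *voter* $i\in\mathcal V$ sets $x_i[k+1]=1$ with probability $\sum_j g_{ij}x_j[k]$, and $x_i[k+1]=0$ otherwise.

Following [7], the model is called a **hybrid multi-agent network** (HMAN). We write $p_k(i,j)$ for the entries of $G^k$, and $P=G\otimes G$. The network is *Liouville* if every bounded solution of $Gf=f$ is constant.

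A *lattice network* has agent set $\mathbb Z^d$ and weights $g_{xy}=g(y-x)$. Here $g$ is a symmetric probability distribution with $g(0)>0$, whose support is finite and generates $\mathbb Z^d$. Lattice networks are Liouville. A *torus network* is the same model modulo $L$, with $n=L^d$ agents.

The Euclidean norm is $|x|$, and $\langle x\rangle=1+\|x\|_\infty$, with the quotient distance used on a torus. Positive constants $c,C$ may change from line to line, and $\asymp$ denotes equality up to such constants.

## III. Statistical Analysis and Exact Conditions for Consensus

**Definition 1.** The HMAN achieves (mean-square) *consensus* if $E(x_i[k]-x_j[k])^2\to0$ for all agents $i,j$ and all initial opinions.

The second moments are governed by a *pair chain*. Two walkers move independently according to $G$, with two exceptions. When both are at the same copier, they take a common step. When both are at the same voter, they stop. Let $\tau\in[0,\infty]$ be the stopping time, and let $G_2$ be the transition matrix, with zero rows at the pairs $(v,v)$, $v\in\mathcal V$. This is the matrix $G_2$ of [7].

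The update rules show that $H_k(i,j)=E\big(x_i[k](1-x_j[k])\big)$ obeys $H_{k+1}=G_2H_k$. Since $(x-y)^2\le x(1-y)+y(1-x)\le1$ on $[0,1]^2$,
$$E(x_i[k]-x_j[k])^2\le G_2^k\mathbf 1(i,j)=\Pr\nolimits_{ij}(\tau\ge k).\tag{1}$$
Conversely, let $\mathbf x[0]=\frac12\mathbf 1$ and $v\in\mathcal V$. For $k\ge1$ the opinion $x_v[k]$ is binary, so
$$\tfrac14\Pr\nolimits_{ij}(\tau\ge k)=H_k(i,j)\le E|x_i[k]-x_v[k]|+E|x_j[k]-x_v[k]|.\tag{2}$$

**Lemma 1.** *Let $\mathcal V\ne\emptyset$. Consensus holds if and only if $\tau<\infty$ almost surely from every pair. It persists if any agents become voters, or if finitely many copiers become averagers.*

*Proof.* The equivalence follows from (1) and (2). Adding voters only adds stopping states. Suppose that a finite set $F$ of copiers is changed. The two chains agree until the walkers share a site of $F\cup\mathcal V$, so the new chain reaches such a state almost surely from everywhere. From any site of $F$, the walkers can travel together to a voter in boundedly many steps, with probability bounded below. Hence they eventually stop. $\square$

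The pair chain is generally not reversible when copiers are present, even for symmetric $G$. We therefore pass to two kernels indexed by single agents:
$$K(i,u)=\sum_{k\ge0}p_k(i,u)^2,\qquad R(i,u)=\sum_{k\ge0}r_k(i,u),$$
where
$$r_k(i,u)=\sum_jg_{ij}p_k(j,u)^2-p_{k+1}(i,u)^2=\tfrac12\sum_{j,l}g_{ij}g_{il}\big(p_k(j,u)-p_k(l,u)\big)^2.\tag{3}$$
Infinite values are allowed, with $0\cdot\infty=0$.

Every entry of $R$ is positive. Indeed $r_0(i,i)=g_{ii}(1-g_{ii})>0$. If $u$ is at distance $k+1$ from $i$, then some neighbor $j$ has $p_k(j,u)>0=p_k(i,u)$, so $r_k(i,u)>0$.

To interpret the kernels, let $\sigma_k(u)$ be the variance of the innovation $x_u[k]-(G\mathbf x[k-1])_u$. The innovations are uncorrelated. For constant initial opinions this gives
$$\operatorname{Var}x_i[k]=\sum_{l<k}\sum_up_l(i,u)^2\sigma_{k-l}(u),\tag{4}$$
$$\sigma_{k+1}(i)=\sum_{l<k}\sum_ur_l(i,u)\sigma_{k-l}(u)\qquad(i\in\mathcal C).\tag{5}$$
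Thus copiers re-emit variance through $R$, while averagers emit none. The **voter potential** $\phi$ is defined as the minimal $[0,\infty]$-valued solution of
$$\phi=1\text{ on }\mathcal V,\qquad\phi=0\text{ on }\mathcal A,\qquad\phi=R\phi\text{ on }\mathcal C.\tag{6}$$
It is obtained by monotone iteration from $1_{\mathcal V}$, and lies below every nonnegative supersolution.

**Theorem 1.** *(a) The HMAN achieves consensus if and only if the network is Liouville and no nonzero $\sigma\ge0$ satisfies*
$$K\sigma\le1,\qquad K\sigma=1\text{ on }\mathcal V,\qquad\sigma=0\text{ on }\mathcal A,\qquad\sigma=R\sigma\text{ on }\mathcal C.\tag{7}$$

*(b) Let the network be Liouville, let $\mathcal V$ be finite, and let $v\in\mathcal V$. Then consensus holds if and only if $K\phi(v)=\infty$.*

*Proof.* For $\sigma\ge0$ with $K\sigma\le1$, put $U_\sigma=\sum_{k\ge0}P^k\operatorname{diag}(\sigma)$. This kernel is positive semidefinite with diagonal $K\sigma$, so $0\le U_\sigma\le1$. It satisfies $U_\sigma=PU_\sigma+\operatorname{diag}(\sigma)$. Summing (3) gives
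$$(I-G)K\sigma=(I-R)\sigma.\tag{8}$$
Checking the rows of $G_2$ type by type, the last three conditions in (7) are together equivalent to $G_2(1-U_\sigma)=1-U_\sigma$.

*Necessity in (a).* A nonconstant bounded harmonic function, rescaled to $[0,1]$, gives mean opinions that never change. So the Liouville property is necessary.

Suppose that $\sigma\ne0$ solves (7). Then $U_\sigma\ne PU_\sigma$, so $U_\sigma$ is not constant. If $\mathcal V\ne\emptyset$, we have $G_2^k\mathbf 1\ge1-U_\sigma$ for all $k$, and Lemma 1 excludes consensus.

If $\mathcal V=\emptyset$, the dynamics are linear and extend to real opinions, whose second moments evolve by $G_2$. Take centered Gaussian initial opinions with covariance $U_\sigma$. This covariance is preserved, so
$$E(x_i[k]-x_j[k])^2\ge\sigma(i)+\sigma(j)\qquad(i\ne j).$$
By truncation, the initial vector is the sum of a bounded vector and one whose entries have second moments at most $\epsilon$. The dynamics preserve the latter bound. Consensus, applied to the bounded part with dominated convergence, would give $\sigma(i)+\sigma(j)\le4\epsilon$. Since $\epsilon$ is arbitrary, consensus fails.

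*Sufficiency in (a).* If a substochastic matrix $M$ has diagonal entries at least $\delta\in(0,1)$, then $\|M^{k+1}-M^k\|_\infty\to0$. To see this, expand the powers of $M=\delta I+(1-\delta)M'$, and note that the $\ell^1$ distance between consecutive binomial laws tends to zero. This applies to $G$, and to $G_2$ with the stopping states deleted.

Suppose that the network is Liouville and consensus fails. Choose a subsequence of times along which some mean-square difference has a positive limit and all first and second moments converge. By the preceding observation, the limiting mean is harmonic, hence constant. Likewise the limit $H$ of $H_k$ satisfies $G_2H=H$.

The covariances obey $W_{k+1}=PW_k+\operatorname{diag}(\sigma_{k+1})$, and $W_{k+1}-W_k\to0$. Their limit therefore satisfies $W=PW+\operatorname{diag}(\sigma)$ for some $\sigma\ge0$. It follows that $W=U_\sigma+W_\infty$, where $W_\infty$ is the decreasing limit of $P^kW$.

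Since $\|G^{k+1}-G^k\|_\infty\to0$, the bounded function $W_\infty$ is harmonic in each variable separately. It is thus constant, and $H=h-U_\sigma$ for a constant $h$. The positive limiting difference forces $\sigma\ne0$, and $H\ge0$ gives $K\sigma\le h$. Hence $h>0$, and $\sigma/h$ solves (7).

*Part (b).* If consensus fails, take a nonzero solution of (7). By (8), $\sigma\ge R\sigma>0$ on $\mathcal V$. Hence $\phi\le\sigma/\min_{\mathcal V}\sigma$, and $K\phi$ is bounded.

Conversely, let $K\phi(v)<\infty$ and $\mathbf x[0]=\frac12\mathbf 1$. Induction in (5) gives $\sigma_k\le\phi$. Under consensus, $\sigma_k(u)\le E(x_u[k]-x_j[k])^2\to0$ for any $j\ne u$. Dominated convergence in (4) then gives $\operatorname{Var}x_v[k]\to0$. This is impossible, because that variance equals $1/4$. $\square$

*Remark 1:* In a finite network $K\equiv\infty$, so (7) has no nonzero solution. This recovers the consensus theorem of [7] for networks with self-loops.

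On a lattice, $K(x,y)=K(y-x)$ and $R(x,y)=R(y-x)$ are symmetric. Also, $K(x)$ is the Green function of a $2d$-dimensional walk at $(x,x)$. Hence $K\equiv\infty$ for $d=1$, and $K(x)\asymp\langle x\rangle^{2-2d}$ for $d\ge2$ [18, Ch. 4].

**Theorem 2.** *Consider a lattice network.*

*(a) If $d=1$, every placement achieves consensus.*

*(b) If $d=2$, consensus holds when $\mathcal V$ is empty or $\mathcal A$ is finite. When $\mathcal V$ is finite and nonempty, it holds if and only if $\sum_x\phi(x)\langle x\rangle^{-2}=\infty$.*

*(c) If $d\ge3$, consensus holds if and only if $\mathcal V=\emptyset$ and the $G$-walk hits $\mathcal A$ almost surely from every site.*

*Proof.* Part (a) and the last assertion of (b) follow from Theorem 1.

Let $d=2$. If $\mathcal A=\emptyset$, the two walkers meet almost surely and then stay together. This gives consensus when all agents are copiers. If there is a voter, the walkers go on to hit it, and Lemma 1 covers every finite $\mathcal A$.

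Next let $\mathcal V=\emptyset\ne\mathcal A$, and let $\sigma$ solve (7). By (8), $(G-I)K\sigma=1_{\mathcal A}R\sigma\ge0$. Bounded subharmonic functions of a recurrent walk are constant, so $R\sigma=0$ on $\mathcal A$. Thus $\sigma=0$.

Now let $d\ge3$. Distant walkers are unlikely ever to meet, so a voter precludes consensus by Lemma 1. Assume $\mathcal V=\emptyset$, and suppose first that the walk from $i$ avoids $\mathcal A$ with probability $\alpha>0$. For independent fair binary initial opinions, $4\operatorname{Cov}(x_i[k],x_j[k])$ is the probability that the walkers from $(i,j)$ coincide at time $k$. This is at least $\alpha$ for $j=i$, and at most $\alpha/4$ for distant $j$. So consensus fails.

Suppose instead that $\mathcal A$ is hit almost surely. Let $\sigma$ solve (7), and put $M=\sup K\sigma$. Two independent walks started together meet again with some probability $\lambda<1$. Since $\sigma=0$ on $\mathcal A$, the strong Markov property gives $K\sigma\le\lambda M$ there. By (8), $K\sigma$ is harmonic on $\mathcal C$, so the same bound holds everywhere. Hence $M=0$. $\square$

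*Remark 2:* A single line of averagers thus brings a population of copiers on $\mathbb Z^3$ to consensus. In the plane, one voter among copiers reaches consensus, while one voter among averagers does not. The next theorem finds how many averagers are needed to pass from the first behavior to the second.

**Theorem 3.** *Consider a lattice network with $d=2$, and let $N(\rho)=\#\{a\in\mathcal A:|a|\le\rho\}$.*

*(a) If*
$$\limsup_{\rho\to\infty}\frac{N(\rho)}{(\log\log\rho)^2}<\frac12,$$
*then consensus holds for every assignment of the remaining agents as copiers and voters.*

*(b) For each $\gamma>1/2$, there is a set $\mathcal A$ with $N(\rho)\sim\gamma(\log\log\rho)^2$ such that consensus fails with one voter at the origin and copiers at all remaining sites.*

The proof requires the potential kernel of $R$. Write $t(x)=\log\log|x|$ for $|x|\ge16$. Hats denote Fourier transforms, and integrals are over $[-\pi,\pi]^2$. The potential kernel of $G$ is
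$$\mathfrak a(x)=\frac1{(2\pi)^2}\int\frac{1-\cos(\xi\cdot x)}{1-\hat g(\xi)}\,d\xi,$$
and it satisfies $\mathfrak a(x)\asymp\log(1+|x|)$ [18, Ch. 4].

**Lemma 2.** *For $d=2$, $R$ is a probability distribution and $(R-I)\mathfrak a=K$. There are a constant $\beta>0$ and an even function $b\ge0$ with*
$$b(0)=0,\qquad(R-I)b=\beta\delta_0,\qquad b(x)=t(x)+O(1).$$
*For $|x|,|y|\ge16$,*
$$b(x-y)-b(x)\le(t(y)-t(x))_++\Delta(x,y),\tag{9}$$
*where $\Delta(x,y)=Ce^{-t(x)/3}\min\{1,|y|/|x|\}^{1/2}$. If $|y|\le|x|/2$ or $|y|\ge2|x|$, the reverse inequality holds with $-\Delta$ in place of $\Delta$.*

*Proof.* The sum $\sum_ur_k(0,u)=\|p_k(0,\cdot)\|_2^2-\|p_{k+1}(0,\cdot)\|_2^2$ telescopes, so $R$ has mass one. Transforming (3) gives, for $\xi\ne0$,
$$1-\hat R=(1-\hat g)\hat K,\qquad\hat K(\xi)=\frac1{(2\pi)^2}\int\frac{d\eta}{1-\hat g(\eta)\hat g(\xi-\eta)}.$$
The summations and the inversion of $\hat K$ are justified by
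$$1-|\hat g(\eta)\hat g(\xi-\eta)|\ge c(|\eta|^2+|\xi|^2).$$
Applying $R-I$ to the function $1-\cos(\xi\cdot x)$ gives $(1-\hat R)\cos(\xi\cdot x)$. Hence $(R-I)\mathfrak a=K$.

We have $1-\hat g(\eta)=Q(\eta)+O(|\eta|^4)$ for a positive definite quadratic form $Q$. In the integral for $\hat K$, the region $|\eta|\le|\xi|$ contributes $O(1)$. Elsewhere the integrand is $1/(2Q(\eta))+O(1+|\xi|/|\eta|^3)$. Therefore
$$\hat K(\xi)=c_1\log(1/|\xi|)+O(1),\qquad c_1>0.$$
Also $\hat K\ge1/2$, and differentiation under the integral gives $|\nabla\hat K|\le C/|\xi|$.

Use a smooth dyadic partition of unity to write $1/(1-\hat R)=\sum_{j\ge1}m_j$, with $m_j\ge0$ supported where $|\xi|\asymp2^{-j}$. The preceding estimates give, for some $\alpha>0$,
$$\int m_j=\frac\alpha j+O(j^{-2}),\qquad\int|\nabla m_j|\le\frac{C2^j}j.$$
Define
$$b(x)=\frac1\alpha\int\frac{1-\cos(\xi\cdot x)}{1-\hat R(\xi)}\,d\xi.$$
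Then $(R-I)b=\beta\delta_0$ with $\beta=(2\pi)^2/\alpha$.

Let $J=\lfloor\log_2|x|\rfloor$. For $j\le J$, integration by parts bounds $|\int m_j\cos(\xi\cdot x)|$ by $C2^j/(j|x|)$. For $j>J$, the piece $m_j$ contributes at most $C|x|^24^{-j}/j$ to $b(x)$. Summing, we obtain a constant $b_0$ such that
$$b(x)=t(x)+b_0+O(1/\log|x|).\tag{10}$$
This proves (9) for $|y|>|x|/2$, since $|x-y|\le2\max\{|x|,|y|\}$. It also proves the reverse inequality for $|y|\ge2|x|$.

Finally, let $|y|\le|x|/2$. By (10), $|b(x-y)-b(x)|\le Ce^{-t(x)}$. For a second bound, note that the gradient of $m_j(\xi)(1-e^{-i\xi\cdot y})$ has $L^1$ norm at most $C|y|/j$. So piece $j$ contributes at most $C|y|/(j|x|)$ to the difference. It also contributes at most $C|y|2^{-j}$. Using these estimates for $j\le J$ and $j>J$ respectively gives
$$|b(x-y)-b(x)|\le Ct(x)|y|/|x|.$$
The geometric mean of the two bounds is at most $\Delta(x,y)$. $\square$

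*Proof of Theorem 3.* Let $Z$ be the random walk with step distribution $R$. It is recurrent, because $b$ tends to infinity and is harmonic off the origin. Let $\zeta$ be its hitting time of $\mathcal A$. When $\mathcal V=\{0\}$, $\phi(x)$ is the probability that $Z$, started at $x$, reaches $0$ before $\mathcal A$.

*Part (a).* By Theorem 2, we may assume that $\mathcal V$ is nonempty and $\mathcal A$ is infinite. By Lemma 1 and a translation, we may further assume that $\mathcal V=\{0\}$ and that $t_a:=t(a)\ge t_0$ for all $a\in\mathcal A$, with $t_0$ as large as desired. Then, for some $\gamma<1/2$,
$$\#\{a:t_a\le t\}\le\gamma t^2\qquad(t\ge0).$$

Suppose that consensus fails, so that $\sum_xK(x)\phi(x)<\infty$. Start $Z$ at $0$, and put $\omega_a=\Pr(Z_\zeta=a)$. By symmetry of $R$, the expected number of visits to $x$ before $\zeta$ is a constant multiple of $\phi(x)$. Hence
$$E\,\mathfrak a(Z_{k\wedge\zeta})=E\sum_{l<k\wedge\zeta}K(Z_l)$$
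is bounded in $k$. Fatou's lemma gives $\sum_a\omega_ae^{t_a}<\infty$.

Since $b=o(\mathfrak a)$ at infinity, each martingale $b(Z_{k\wedge\zeta}-a)$, $a\in\mathcal A$, is uniformly integrable. Thus $\sum_{a'}\omega_{a'}(b(a-a')-b(a))=0$. Separating the term $a'=a$ and using (9),
$$\omega_ab(a)\le\sum_{a'}\omega_{a'}\big[(t_{a'}-t_a)_++\Delta(a,a')\big].\tag{11}$$

A contradiction is obtained by summing (11) against a suitable weight. Choose $\epsilon\in(0,1)$ with $2\gamma<(1-\epsilon)^2$, and put $\kappa_a=1/((1-\epsilon)b(a))$. Partial summation gives $\sum_{t_a\le t}1/t_a\le2\gamma t$. For large $t_0$ we have $b(a)\ge(1-\epsilon)t_a$, so $\sum_{t_a\le t}\kappa_a\le t$. Define recursively
$$w(t)=1+\sum_a\kappa_aw(t_a)(t-t_a)_+.$$
The right logarithmic derivative $y=w'/w$ is nonnegative. It jumps by $\kappa_a$ at $t_a$, and obeys $y'=-y^2$ between jumps. Therefore
$$y(t)+\int_0^ty^2=\sum_{t_a\le t}\kappa_a\le t.\tag{12}$$

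By (12) and the Cauchy–Schwarz inequality, $w(t)\le e^t$. Hence $S=\sum_a\omega_aw(t_a)$ is finite. Also $y(t)\le t\le e^t/2$, and $e^{t_a}=\log|a|$, so
$$w(t_a)\le w(t_{a'})\max\{1,|a|/|a'|\}^{1/2}.$$
For large $t_0$ it follows that
$$\sum_a\frac{w(t_a)\Delta(a,a')}{b(a)}\le Cw(t_{a'})\sum_ae^{-t_a/3}\le\epsilon\,w(t_{a'}).$$
Multiplying (11) by $w(t_a)/b(a)$ and summing over $a$ now gives
$$S\le(1-\epsilon)(S-1)+\epsilon S<S,$$
a contradiction.

*Part (b).* Fix $\theta$ with $1<\theta<\sqrt{2\gamma}$. For $k\ge k_0$, set
$$s_k=\sqrt{k/\gamma},\qquad a_k=(\lceil\exp\exp s_k\rceil,0),\qquad\omega_k=e^{-\theta s_k}/s_k.$$
The set $\mathcal A=\{a_k\}$ has the required counting function. Moreover $t(a_k)=s_k+o(1)$, and $|a_{k+1}|\ge4|a_k|$ when $k_0$ is large. Put $\Omega=\sum_k\omega_k$ and
$$f(x)=\sum_k\omega_k\big(b(x-a_k)-b(x)\big).$$
Then $(I-R)f=\beta\Omega\delta_0$ outside $\mathcal A$.

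Write $t=t(x)$. Since $s_{k+1}-s_k\sim1/(2\gamma s_k)$, we have
$$\sum_k\omega_k(t(a_k)-t)_+=\Big(\frac{2\gamma}{\theta^2}+o(1)\Big)e^{-\theta t},\qquad\sum_k\omega_k\Delta(x,a_k)=o(e^{-\theta t})\tag{13}$$
as $t\to\infty$, uniformly over $k_0$ with $t(a_{k_0})\le t$. The first sum is a Riemann sum. In the second, the indices with $t(a_k)>t-1$ have total weight $O(e^{-\theta t})$, and the others have $|a_k|/|x|\le\exp(-e^t/2)$.

Lemma 2 and (13) give $f(x)\le C(\log|x|)^{-\theta}$ for large $|x|$. They also give
$$f(a_j)\ge\Big(\frac{2\gamma}{\theta^2}-1-o(1)\Big)e^{-\theta s_j},$$
where the $-1$ comes from the term $k=j$. Thus $f\ge0$ on $\mathcal A$ when $k_0$ is large.

The function $f$ is also bounded below. Indeed, for $|x|\ge16$ the lower bound of Lemma 2 covers all terms except at most one. For that term $|a_k|\asymp|x|$, so it is at least $-\omega_kb(x)\ge-C$.

Optional stopping at $\zeta$ now shows that $f(x)$ is at least $\beta\Omega$ times the expected number of visits to $0$ before $\zeta$. In particular $f\ge\beta\Omega\phi$. Since $\theta>1$, the sum $\sum_x\phi(x)\langle x\rangle^{-2}$ converges, and consensus fails by Theorem 2. $\square$

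## IV. Two-Sided Bounds on the Consensus Time

In a finite network, screening delays consensus rather than preventing it. Let there be $n$ agents, of which $m_a$ are averagers and $m_v\ge1$ are voters, and let $\pi$ be the stationary distribution of $G$. The *consensus time* is defined as
$$T=\max_{i,j}E_{ij}\tau.$$

This is the time scale of mean-square agreement. By (1) and the Markov property, all mean-square differences are at most $2^{-l}$ after $l\lceil2T\rceil$ steps. Conversely, $\|G_2^k\|_\infty\le1/2$ implies $T+1\le2k$. So for $1\le k\le T/2$ and $\mathbf x[0]=\frac12\mathbf 1$, (2) gives an agent with $E|x_i[k]-x_v[k]|\ge1/16$. The measure used in [7] is the spectral radius of $(I-G_2)^{-1}$, and $T+1$ is the largest row sum of the same matrix.

Telescoping (3) gives $\sum_i\pi_iR(i,u)=\pi_u-\pi_u^2$. Hence $R$ has spectral radius below one, and (6) has a unique finite solution. The **effective number of voters** is defined as
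$$\Phi=n^2\sum_u\pi_u^2\phi(u).$$
For doubly stochastic $G$, this is $m_v+\sum_{u\in\mathcal C}\phi(u)$.

Let $k_*$ be the first time at which $|p_k(i,u)/\pi_u-1|\le1/2$ for all $i,u$. Let $q$ be the minimum, over voters $v$, of the probability that two independent $G$-walks started at $v$ do not meet at times $1,\ldots,k_*$.

**Theorem 4.** *For every finite network and every placement with at least one voter,*
$$\frac{n^2}\Phi-1\le T\le\frac1q\Big(\frac{n^2}\Phi+6k_*\Big).\tag{14}$$
*If $\mathcal V=\{v\}$, the stationary mean $\bar T=\sum_{i,j}\pi_i\pi_jE_{ij}\tau$ is exactly*
$$\bar T=\frac{n^2}\Phi\sum_u\phi(u)\sum_{k\ge0}\big(p_k(v,u)^2-\pi_u^2\big).$$

*Proof.* Put $\Theta(i,j)=E_{ij}\tau$, and define $s$ by $\Theta=\mathbf 1+P\Theta-\operatorname{diag}(s)$. Then $s=0$ on $\mathcal A$, and $s(v)=1+P\Theta(v,v)$ on $\mathcal V$. Averaging against $\pi\otimes\pi$ gives $\sum_u\pi_u^2s(u)=1$. Iteration then yields
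$$P^k\Theta(i,j)=\bar T+\sum_{l\ge k}\sum_u\big(\pi_u^2-p_l(i,u)p_l(j,u)\big)s(u).\tag{15}$$

At a copier $i$, we have $\Theta(i,i)=1+\sum_jg_{ij}\Theta(j,j)$. Hence, by (15) and (3),
$$s(i)=P\Theta(i,i)-\sum_jg_{ij}\Theta(j,j)=Rs(i).$$
It follows that $(\min_{\mathcal V}s)\phi\le s\le(\max_{\mathcal V}s)\phi$, and so
$$\min_{\mathcal V}s\le n^2/\Phi\le\max_{\mathcal V}s\le1+T.$$
This proves the lower bound. With one voter, $s=n^2\phi/\Phi$, and the exact formula is (15) at $k=0$ and $i=j=v$.

For $l\ge k_*$, submultiplicativity gives $|p_l(i,u)/\pi_u-1|\le2^{-\lfloor l/k_*\rfloor}$. Since $s\ge0$, (15) implies $|P^{k_*}\Theta-\bar T|\le\frac52k_*$. Also $\Theta\le k_*+P^{k_*}\Theta$. Together these give $P^{k_*}(T-\Theta)\le6k_*$.

Start two independent walks $X,Y$ at a voter $v$, and let $F$ be the event that they do not meet at times $1,\ldots,k_*$. Then
$$s(v)\ge E\big[\Theta(X_{k_*},Y_{k_*});F\big]\ge qT-6k_*.$$
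Minimizing over $v$ proves the upper bound. $\square$

*Remark 3:* For doubly stochastic $G$, two stationary walkers need at least order $n$ steps to meet, so $T\ge cn$. Hence $T\asymp n^2/\Phi$ uniformly over placements, whenever $q$ is bounded below and $k_*=o(n)$.

As an example, take $g_{ij}\equiv1/n$ and one voter. Then $R\equiv(n-1)/n^2$, and Theorem 4 gives $\bar T=(n-1)(m_a+2)$. The delay is linear in the number of averagers. In a spatial network, it can be much larger.

For a torus network, let $T^*$ be the maximum of $T$ over all placements with given $m_a$ and $m_v\ge1$. From now on $L$ is large, and constants depend only on $g$.

**Theorem 5.** *There is a constant $C_0$ for which the following hold.*

*(a) If $d\ge3$ and $m_a\ge C_0m_v$, then*
$$T^*\asymp\frac n{m_v}\min\Big\{n,\;m_a^{(2d-2)/(d-2)}\Big\}.$$

*(b) If $d=2$, then*
$$T^*\le n\log n\cdot\exp\Big(C\sqrt{(m_a+1)\log\log n}\Big).$$
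*If also $m_a\ge C_0(m_v+\log^2n\,\log\log n)$, then $T^*\ge cn^2/m_v$.*

The proof uses the energy associated with $R$. For a cube $Q$ of side at most $L$, let $f_Q$ be the mean of $f$ on $Q$, and put
$$\mathcal E_Q(f)=\tfrac12\sum_{x,y\in Q}R(x-y)(f(x)-f(y))^2.$$
For the whole torus, write $\bar f$ and $\mathcal E(f)$. The matrix $R$ is symmetric with row sums $1-1/n$, so $\phi\le1$. Let $\varrho=\log\log n$ if $d=2$, and $\varrho=1$ if $d\ge3$.

**Lemma 3.** *On a torus network with $d\ge2$,*
$$R(x)\le C\langle x\rangle^{-2d}\text{ for all }x,\qquad R(x)\ge c\langle x\rangle^{-2d}\text{ for }\langle x\rangle\le cL.\tag{16}$$
*For a cube $Q$ of side $\ell$ and $x,y\in Q$,*
$$(f(x)-f(y))^2\le C\varrho\,\mathcal E_Q(f).\tag{17}$$
*If $d\ge3$ or $\ell\ge L/100$, then every cube $Q'\supset Q$ satisfies*
$$|f_Q-f_{Q'}|\le C\ell^{1-d/2}\mathcal E(f)^{1/2}.\tag{18}$$

*Proof.* By (3), $R(x)$ is comparable to the sum of $(p_k(0,x+z)-p_k(0,x))^2$ over $k\ge0$ and $z\in\operatorname{supp}g$. Two facts about these differences on $\mathbb Z^d$ are used. They are at most $Ck^{-(d+1)/2}e^{-c|x|^2/k}$ in absolute value [19, Thm. 5.1]. They also agree with the differences of the matching Gaussian density up to $O(k^{-(d+3)/2})$ [18, Thm. 2.3.6].

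The first bound survives periodization for $k\le L^2$. For $k>L^2$, Fourier expansion on the torus gives the bound $CL^{-d-1}e^{-ck/L^2}$. Summing the squares proves the upper bound in (16).

For the lower bound, take $|x|^2\le k\le2|x|^2$. Some $z$ gives a Gaussian difference of size at least $c|x|^{-d-1}$. The approximation and periodization errors are negligible when $C\le|x|\le cL$. Bounded $x$ are covered by the positivity argument following (3), which involves only bounded times.

Next, extend $f|_Q$ by reflection to a torus of side $2\ell$. Give this torus conductances $\langle z\rangle^{-2d}$ for $0<\|z\|_\infty\le\max\{1,c'\ell\}$, with $c'$ small. Folding back does not increase distances, so by (16) the extension has energy at most $C\mathcal E_Q(f)$.

The eigenvalue of this form at a nonzero frequency $\xi$ is at least $c|\xi|^2$. When $d=2$, it is at least $c|\xi|^2\log(2+1/|\xi|)$. The reciprocal eigenvalues therefore sum to at most $C\varrho\ell^d$, and the Cauchy–Schwarz inequality gives (17).

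The same eigenvalue bound gives $\sum_Q(f-f_Q)^2\le C\ell^2\mathcal E_Q(f)$. Applying this along nested cubes of doubling side proves (18). $\square$

*Proof of Theorem 5.* The problem is first reduced to estimating $\Phi$. On the torus $k_*\le CL^2$. Let $u_k=p_{2k}(0,0)$, and let $q_k$ be the probability that two independent walks started together do not meet at times $1,\ldots,k$.

Decomposition at the last meeting gives $\sum_{l\le k}u_lq_{k-l}=1$. In particular $q_k\le1/\sum_{l\le k}u_l$. Taking $k=2k_*$, we obtain
$$1\le q\sum_{l\le k_*}u_l+\frac3{2n}\sum_{l<k_*}q_l.$$
The last term is $o(1)$: for $d\ge3$ because $k_*=o(n)$, and for $d=2$ because $q_l\le C/\log(l+2)$. So $q\ge c$ for $d\ge3$, and $q\ge c/\log n$ for $d=2$. Since $\Phi\le n$, Theorem 4 gives
$$\frac{cn^2}\Phi\le T\le\frac{Cn^2}\Phi\times\begin{cases}1,&d\ge3,\\ \log n,&d=2.\end{cases}\tag{19}$$

*Lower bounds on $\Phi$, for every placement.* On $\mathcal B=\mathcal C\cup\mathcal V$ we have $\phi\ge R\phi>0$. Divide this inequality by $\phi$, sum over $\mathcal B$, and symmetrize. Since $\sum_{x,y\in\mathcal B}R(x-y)\ge|\mathcal B|-m_a-1$, the result is
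$$\sum_{x,y\in\mathcal B}R(x-y)\Big[\cosh\Big(\log\frac{\phi(x)}{\phi(y)}\Big)-1\Big]\le m_a+1.\tag{20}$$

Put $\psi=\max\{\phi,R\phi\}+\Phi/n^2$ and $f=\log\psi$. By (20), pairs in $\mathcal B$ contribute at most $m_a+1$ to $\mathcal E(f)$. By (16), $\psi(x)\asymp\sum_z\langle x-z\rangle^{-2d}\phi(z)$, and hence
$$|f(x)-f(y)|\le C+2d\log\langle x-y\rangle.$$
Thus pairs involving an averager contribute at most $Cm_a$. Using also $\sum\psi\le3\Phi$ and Jensen's inequality, we find
$$\mathcal E(f)\le C(m_a+1),\qquad\Phi\ge\tfrac13ne^{\bar f}.$$

If $d=2$, note that $f\ge0$ at a voter. Then (17) gives $\bar f\ge-C\sqrt{\varrho(m_a+1)}$, and (19) proves the upper bound in (b).

Let $d\ge3$. If $m_a^{(2d-2)/(d-2)}\ge n$, the bound $\Phi\ge m_v$ suffices. Otherwise $\ell=\lceil m_a^{1/(d-2)}\rceil$ is $o(L)$. For each voter, choose a cube of side $\ell$ containing it, and let $\mu$ be the average of the uniform distributions on these cubes. By (16), $\mu\le C\ell^dR1_{\mathcal V}/m_v$.

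The terms of (20) with $y\in\mathcal V$ give
$$\sum_{x\in\mathcal B}\frac{R1_{\mathcal V}(x)}{\phi(x)}\le2(m_a+m_v+1).$$
On $\mathcal A$ we have $R1_{\mathcal V}\le\psi$. Therefore
$$e^{-\mu(f)}\le\mu(1/\psi)\le C\ell^dm_a/m_v\le C\ell^{2d-2}/m_v.$$
By (18), $|\mu(f)-\bar f|\le C$. Hence $\Phi\ge cnm_v\ell^{2-2d}$, which proves the upper bound in (a).

*A placement with small $\Phi$.* Let $M=\sum_z\langle z\rangle^{2-2d}$. This is bounded for $d\ge3$ and is $O(\log n)$ for $d=2$. Put $\Lambda=\Lambda_0\varrho M$, where $\Lambda_0$ is a large constant fixed below. The constant $C_0$ is chosen after $\Lambda_0$.

Let $B_j=[-2^j,2^j)^d$, and place the voters in the smallest cube $B_{j_0}$, $j_0\ge0$, that can hold them. Make all other sites of $B_{j_0+1}$ averagers. For $j_0<j<J$, tile $B_{j+1}\setminus B_j$ by the largest dyadic cubes of volume at most $\max\{1,4^j/\Lambda\}$, and put one averager in each tile. The number of averagers used is at most
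$$C\Big(m_v+\Lambda\sum_{j<J}2^{j(d-2)}\Big).$$

If $C_0$ is large, we can choose $J\ge j_0+4$ with $2^{J+1}\le L$ so that this number is at most $m_a$, and so that $\ell=2^{J-3}$ satisfies
$$\ell\ge L/32\quad(d=2),\qquad\ell\asymp\min\{L,m_a^{1/(d-2)}\}\quad(d\ge3).$$
The unused averagers are placed arbitrarily.

Write $\phi=\sum_{v\in\mathcal V}\phi_v$, where $\phi_v$ solves (6) with boundary value one at $v$ and zero at the other voters. By (19), it suffices to show that
$$\sum_x\phi_v(x)\le C(1+n\ell^{2-2d}).\tag{21}$$
Move the origin to $v$. Put $h=\phi_v$, $B=\{x:\langle x\rangle\le2\ell\}$ and $h_0=\sum_Bh$.

A tile in shell $j$ contains an averager and is at distance at least $2^{j-1}$ from $v$. Apply (17) to each tile with more than one point. For any $f$ vanishing on $(\mathcal A\cup\mathcal V)\setminus\{0\}$, this gives the Hardy inequality
$$\sum_{x\in B\setminus\{0\}}\frac{f(x)^2}{\langle x\rangle^2}\le\frac C{\Lambda_0M}\,\mathcal E(f).\tag{22}$$

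For $s\in\{d,2d\}$, set $w(x)=\min\{\langle x\rangle,\ell\}^s$, $f=wh$ and $D=\mathcal E(f)^{1/2}$. By symmetry of $R$,
$$D^2\le f^T(I-R)f=(w^2h)^T(I-R)h+\tfrac12\sum_{x,y}R(x-y)h(x)h(y)(w(x)-w(y))^2.$$
The first term on the right is at most one, since only the origin contributes.

In the second term, order each pair so that $\langle x\rangle\le\langle y\rangle$. Only pairs with $\langle x\rangle<\ell$ and $x\ne y$ contribute. If $\langle y\rangle<2\langle x\rangle$, both points lie in $B\setminus\{0\}$, and
$$(w(x)-w(y))^2\le C\langle x-y\rangle^2\frac{w(x)w(y)}{\langle x\rangle\langle y\rangle}.$$
By (16) and (22), these pairs contribute at most $CD^2/\Lambda_0$. For the remaining pairs, $R(x-y)\le C\langle y\rangle^{-2d}$. So, for large $\Lambda_0$,
$$D^2\le2+Ch_0\sum_yf(y)w(y)\langle y\rangle^{-2d}.\tag{23}$$

By (22) and (18), every cube $Q\supset B$ satisfies
$$f_Q\le C\ell^{1-d/2}(1+D).\tag{24}$$
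Summing over dyadic shells, the part of the sum in (23) outside $B$ is at most $C\ell^{s+1-3d/2}(1+D)$. None of these constants depends on $\Lambda_0$.

First take $s=d$. The part of the sum inside $B$ is at most $h_0$, so $D^2\le2+Ch_0(h_0+1+D)$. The Cauchy–Schwarz inequality and (22) give
$$h_0\le1+C\sum_{x\in B\setminus\{0\}}\frac{f(x)}{\langle x\rangle}\langle x\rangle^{1-d}\le1+\frac{CD}{\sqrt{\Lambda_0}}.$$
Fixing $\Lambda_0$ large, we conclude that $D\le C$ and $h_0\le C$.

Now take $s=2d$. By (24), both parts of the sum in (23) are at most $C\ell^{1+d/2}(1+D)$. Hence $D\le C\ell^{1+d/2}$, and (24) gives $\bar f\le C\ell^2$. Therefore
$$\sum_{x\notin B}h(x)\le\ell^{-2d}n\bar f\le Cn\ell^{2-2d}.$$
Together with $h_0\le C$, this proves (21). $\square$

*Remark 4:* With one voter on the three-dimensional torus and $m_a\ge C_0$, the worst-case consensus time has order $\min\{nm_a^4,n^2\}$. With one voter on the two-dimensional torus, every placement has $T=n^{1+o(1)}$ when $m_a=o(\log^2n/\log\log n)$, whereas order $\log^2n\log\log n$ averagers can force $T\ge cn^2$. The gap of $(\log\log n)^2$ between these two ranges, and the critical case $\gamma=1/2$ of Theorem 3, are not settled here.
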